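# THE EXACT INERTIAL THRESHOLD OF A SELF-ADAPTIVE ALTERNATED INERTIAL SUBGRADIENT EXTRAGRADIENT METHOD FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inertia the self-adaptive alternated inertial subgradient extragradient method of Zhou, Tan and Cho admits on solvable monotone Lipschitz variational inequalities in Hilbert spaces. For each stepsize parameter $\mu\in(0,1)$ we give a threshold $\alpha_*(\mu)$ in closed form. Below it, the iterates converge weakly. Above it, they can grow geometrically on a strongly monotone problem in $\mathbb R^9$. On the same class, the relaxed method converges for all $\mu\in(0,1)$ and all inertial factors in $[0,1]$ exactly when its relaxation parameter is at most $1/\sqrt3$. For unconstrained problems we also find the thresholds under Armijo and constant stepsizes.

2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25.

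*Key words and phrases.* Monotone variational inequality, alternated inertia, subgradient extragradient method, sharp parameter range.

## 1. Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$ and a mapping $A:\mathcal H\to\mathcal H$. We write $VI(C,A)$ for the set of $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Korpelevich's extragradient method [7] approximates such a point with two projections onto $C$ per iteration. In the subgradient extragradient method of Censor et al. [3], the second projection is onto a half-space.

Mu and Peng [11] added an inertial term to every second step of the proximal point algorithm. Iutzeler and Hendrickx [5] extended this to averaged operators and observed that alternated inertia amounts to alternated over-relaxation. Shehu and Iyiola [14] treated projection methods for variational inequalities. Zhou, Tan and Cho [17] combined alternated inertia with the subgradient extragradient method, using a self-adaptive or an Armijo stepsize with a parameter $\mu\in(0,1)$. For pseudomonotone mappings with suitable continuity, they proved weak convergence for inertial factors $\alpha<(1-\mu)/2$. Since this bound vanishes as $\mu\to1$, they also gave relaxed algorithms, which allow $\alpha\in[0,1]$ when the relaxation parameter satisfies $\theta<1/3$. These restrictions serve to make the even iterates Fejér monotone.

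Sharp parameter ranges have recently been studied for golden ratio and reflected methods [13, 15]. We know of no published result of this kind for the algorithms of [17]. For the self-adaptive algorithm on monotone Lipschitz problems, we show that the threshold is

$$
\alpha_*(\mu)=\begin{cases}\dfrac{\sqrt{4-3\mu}-\sqrt\mu}{\sqrt{2-\mu}+\sqrt\mu},&0<\mu\le\mu_0,\\[3mm] \dfrac{2(1-\mu)}{\mu+\sqrt{4-2\mu}},&\mu_0\le\mu<1,\end{cases}\tag{1.1}
$$

where $\mu_0\approx0.3677$ is the root of $\mu(2-\mu)^3=4(1-\mu)^2$ in $(0,1)$. In particular, $\alpha_*(\mu)\to\sqrt2$ as $\mu\to0$.

Below the threshold we prove that the *extrapolated points* are eventually Fejér monotone (Theorem 3.7). For this we view each step as a hybrid proximal extragradient step in the sense of Solodov and Svaiter [16], as Monteiro and Svaiter [10] did for Korpelevich's method. Above the threshold we show that the worst errors allowed by this view actually occur (Theorem 3.9). The reason is that the stepsize rule can overlook arbitrarily large components of $A$ normal to $C$. The same construction shows that the best constant in place of $1/3$ is $1/\sqrt3$ (Theorem 4.1). Armijo and constant stepsizes are treated in Theorem 3.10 and Proposition 5.1.

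Our convergence results assume monotonicity, which is stronger than the pseudomonotonicity assumed in [17]. Our counterexamples satisfy all the hypotheses that [17] places on $C$ and $A$, so they also limit any improvement in that setting.

## 2. Preliminaries

We denote the metric projection onto $C$ by $P_C$ and the normal cone by $N_C$. Projections onto closed convex sets are firmly nonexpansive. The space $\mathbb C^d$ is regarded as $\mathbb R^{2d}$, with the real part of the Hermitian inner product. A mapping $A$ is monotone if $\langle Ax-Ay,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y$ with $\delta=0$, and strongly monotone if this holds with some $\delta>0$.

**Definition 2.1.** Let $\mu\in(0,1)$ and $\sigma=\sqrt{\mu(2-\mu)}$. A pair $(g,s)\in\mathcal H^2$ is *$\mu$-admissible* if $\|(1-\mu)s-g\|\le\sigma\|g\|$, and *strictly* so if the inequality is strict.

If $g=a-b$ and $s=a+b$, expanding the squares shows that admissibility is equivalent to each of

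$$
2\langle g,s\rangle\ge(1-\mu)(\|g\|^2+\|s\|^2),\qquad 2\|b\|^2\le\mu(\|a\|^2+\|b\|^2).\tag{2.1}
$$

The same holds with strict inequalities. Admissibility also implies $\|s\|\le2\|g\|/(1-\mu)$.

**Lemma 2.2** ([9]). *Let $A$ be monotone and continuous. A point $\bar x\in C$ lies in $VI(C,A)$ if and only if $\langle Ax,x-\bar x\rangle\ge0$ for all $x\in C$.*

**Lemma 2.3** ([12]). *Let $\emptyset\ne\Omega\subset\mathcal H$. If $\|z_n-z\|$ converges for each $z\in\Omega$ and all weak sequential cluster points of $\{z_n\}$ lie in $\Omega$, then $\{z_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.4** ([6]). *A Lipschitz mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant.*

Both halves of the main result depend on the following functions of $\alpha\ge0$:

$$
\Phi_\alpha(F)=F^2-\sigma(2+\alpha)F+(1+\alpha)\bigl(1-(1-\mu)\alpha\bigr),\qquad \Delta_\mu(\alpha)=\min_{F\ge1}\frac{\Phi_\alpha(F)}{2+\alpha}.
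$$

**Lemma 2.5.** *The function $\Delta_\mu$ is strictly decreasing and vanishes at $\alpha_*(\mu)$. The function $\alpha_*$ is continuous.*

*Proof.* For each $F\ge1$, the quantity

$$
\frac{\Phi_\alpha(F)}{2+\alpha}=1+\frac{F^2-1}{2+\alpha}-\sigma F-(1-\mu)\frac{\alpha(1+\alpha)}{2+\alpha}\tag{2.2}
$$

is strictly decreasing in $\alpha$. Hence the continuous function $\Delta_\mu$ decreases strictly from $1-\sigma>0$ to $-\infty$.

Put $\bar\alpha=2/\sigma-2$. For $\alpha\le\bar\alpha$ the minimum is attained at $F=1$. With $P=\sqrt{2-\mu}$ and $Q=\sqrt\mu$,

$$
2\Phi_\alpha(1)=(P-Q)\bigl[2(P-Q)-2Q\alpha-(P+Q)\alpha^2\bigr].
$$

For $\alpha\ge\bar\alpha$ the minimum is attained at $F=\sigma(2+\alpha)/2$, where

$$
4\Phi_\alpha(F)=\bigl(2(1-\mu)-\mu\alpha\bigr)^2-(4-2\mu)\alpha^2.
$$

The positive roots of these two expressions are the two entries of (1.1). Finally, $\Phi_{\bar\alpha}(1)=\bar\alpha\bigl(1-(1-\mu)(1+\bar\alpha)\bigr)$ is nonpositive exactly when $\sigma(2-\mu)/(1-\mu)\le2$. The left side increases with $\mu$, so this means $\mu\le\mu_0$. At $\mu_0$ both entries equal $\bar\alpha$. □

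## 3. Inertial thresholds for alternated inertial subgradient extragradient methods

We work under two conditions.

(C1) $C\subset\mathcal H$ is closed and convex, and $VI(C,A)\neq\emptyset$.

(C2) $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous.

The first algorithm is [17, Algorithm 3.1] when $\theta=1$ and [17, Algorithm 4.1] when $\theta<1$. The second is [17, Algorithm 3.2]. We take the inertial factor constant and drop the parameter restrictions.

**Algorithm 3.1.** Take $\mu\in(0,1)$, $\alpha\ge0$, $\theta\in(0,1]$, $\lambda_1>0$, a summable sequence $\xi_n\ge0$ and $x_0,x_1\in\mathcal H$. For $n\ge1$:

**Step 1.** Put $w_n=x_n$ for even $n$ and $w_n=x_n+\alpha(x_n-x_{n-1})$ for odd $n$.

**Step 2.** Put $y_n=P_C(w_n-\lambda_nAw_n)$ and $v_n=w_n-\lambda_nAw_n-y_n$.

**Step 3.** With $T_n=\{x:\langle v_n,x-y_n\rangle\le0\}$, put $u_n=P_{T_n}(w_n-\lambda_nAy_n)$ and $x_{n+1}=(1-\theta)x_n+\theta u_n$.

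**Step 4.** Put

$$
\lambda_{n+1}=\min\left\{\mu\frac{\|w_n-y_n\|^2+\|u_n-y_n\|^2}{2\langle Aw_n-Ay_n,u_n-y_n\rangle},\ \lambda_n+\xi_n\right\},
$$

where the first entry is omitted if its denominator is not positive.

**Algorithm 3.2.** Take $l,\mu\in(0,1)$, $\gamma>0$ and $\alpha\ge0$. Perform Steps 1–3 with $\theta=1$, where $\lambda_n$ is the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\lambda_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

**Remark 3.3.** We omit the stopping test of [17], namely $w_n=y_n$ or $Ay_n=0$. It is never met in our counterexamples.

Throughout, we write

$$
a_n=w_n-y_n,\quad b_n=u_n-y_n,\quad g_n=a_n-b_n,\quad s_n=a_n+b_n,\quad e_n=\lambda_n(Aw_n-Ay_n),
$$

and $\beta=1+\alpha$, $p=\theta(1+\theta\alpha)$, $q=\theta\beta$. For even $n\ge2$, Steps 1 and 3 give

$$
x_{n+1}=w_n-\theta g_n,\qquad w_{n+1}=w_n-qg_n,\qquad w_{n+2}=w_n-pg_n-\theta g_{n+1}.\tag{3.1}
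$$

If $\theta=1$, then $w_{n+1}=w_n-g_n$ for odd $n$ and $w_{n+1}=w_n-\beta g_n$ for even $n$.

**Lemma 3.4.** *Assume (C1) and (C2), and perform Steps 1–3 with any positive stepsizes.*

(I) *We have $g_n/\lambda_n\in Ay_n+N_C(y_n)$ and $\|b_n\|^2\le\langle e_n,b_n\rangle$.*

(II) *For $x^*\in VI(C,A)$, we have $2\langle g_n,w_n-x^*\rangle\ge\|g_n\|^2+\langle g_n,s_n\rangle$. Hence, for $\tau>0$,*

$$
\|w_n-\tau g_n-x^*\|^2\le\|w_n-x^*\|^2-\tau\langle g_n,s_n\rangle+\tau(\tau-1)\|g_n\|^2.\tag{3.2}
$$

(III) *In Algorithm 3.1, $\{\lambda_n\}$ has a positive limit. For each $\mu'\in(\mu,1)$, the pair $(g_n,s_n)$ is $\mu'$-admissible for all large $n$.*

*Proof.* (I) Projection onto $T_n$ subtracts a nonnegative multiple of $v_n\in N_C(y_n)$. Since $g_n=w_n-u_n$, this gives the inclusion. The inequality is firm nonexpansiveness applied to $u_n=P_{T_n}(y_n+v_n+e_n)$ and $y_n=P_{T_n}(y_n+v_n)$.

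(II) Monotonicity of $A+N_C$ gives $\langle g_n,y_n-x^*\rangle\ge0$, and $2a_n=g_n+s_n$.

(III) As in [8], $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ and $\lambda_{n+1}\le\lambda_n+\xi_n$, so a positive limit exists. By (I) and Step 4,

$$
2\|b_n\|^2\le\mu\frac{\lambda_n}{\lambda_{n+1}}(\|a_n\|^2+\|b_n\|^2).
$$

The claim follows from (2.1). □

**Lemma 3.5.** *Assume (C1) and (C2), and perform Steps 1–3 with $\inf\lambda_n>0$. Suppose that $a_n\to0$ and $g_n\to0$. Suppose also that, along the indices of one fixed parity, $\|w_n-x^*\|$ converges for every $x^*\in VI(C,A)$. Then $\{x_n\}$ converges weakly to a point of $VI(C,A)$.*

*Proof.* Along these indices, $\{w_n\}$ and $\{y_n\}\subset C$ are bounded and have the same weak cluster points. For $x\in C$, Lemma 3.4(I) gives

$$
\langle Ax,x-y_n\rangle\ge\lambda_n^{-1}\langle g_n,x-y_n\rangle\to0.
$$

By Lemmas 2.2 and 2.3, this subsequence of $\{w_n\}$ converges weakly to a solution. By (3.1), $w_{n+1}-w_n\to0$ and $x_n-w_n\to0$. □

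### 3.1. Convergence of Algorithm 3.1

In the exact proximal point algorithm, monotonicity between consecutive points makes the residuals nonincreasing [1]. The next lemma uses the same pair of points in the presence of errors, to offset an over-relaxed step against the step before it.

**Lemma 3.6.** *Let $(g_1,s_1)$ and $(g_2,s_2)$ be any $\mu$-admissible pairs, and put $m=\alpha\beta/(1+\beta)$. Then*

$$
\begin{aligned}
&\alpha\beta\|g_2\|^2-\langle g_1,s_1\rangle-\beta\langle g_2,s_2\rangle+m\langle g_1-g_2,\,g_1+g_2-s_1+s_2\rangle\\
&\qquad\le-\frac{\Delta_\mu(\alpha)}{1-\mu}\bigl(\|g_1\|^2+\beta\|g_2\|^2\bigr).
\end{aligned}
$$

*Proof.* Give $\mathcal H^2$ the inner product $[x,y]=\langle x_1,y_1\rangle+\beta\langle x_2,y_2\rangle$, with norm $|\cdot|$. Put

$$
g=(g_1,g_2),\quad s=(s_1,s_2),\quad D=g_1-g_2,\quad h=\bigl(g_1+mD,\ g_2-mD/\beta\bigr).
$$

Since $\alpha\beta-m=m\beta$, the left side of the claim equals $m|g|^2-[s,h]$. If $g=0$ there is nothing to prove, so we normalize $|g|=1$. As $m(1+1/\beta)=\alpha$, we have

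$$
[g,h]=1+m\|D\|^2,\qquad |h|^2=1+m(2+\alpha)\|D\|^2.
$$

Thus $F:=|h|\ge1$ and $[g,h]=1+(F^2-1)/(2+\alpha)$. Admissibility gives $|(1-\mu)s-g|\le\sigma$, so $(1-\mu)[s,h]\ge[g,h]-\sigma F$. By (2.2),

$$
(1-\mu)\bigl([s,h]-m\bigr)\ge\frac{\Phi_\alpha(F)}{2+\alpha}\ge\Delta_\mu(\alpha).\qquad\square
$$

**Theorem 3.7.** *Assume (C1) and (C2). If $\theta=1$ and $0\le\alpha<\alpha_*(\mu)$, then the iterates of Algorithm 3.1 converge weakly to a point of $VI(C,A)$.*

*Proof.* By Lemma 2.5, there is $\mu'\in(\mu,1)$ with $\delta:=\Delta_{\mu'}(\alpha)>0$. Let $x^*\in VI(C,A)$, let $n$ be odd and large, and put $G_n=\|g_n\|^2+\|g_{n+1}\|^2$. Since $w_{n+1}=w_n-g_n$,

$$
2(y_n-y_{n+1})=g_n+g_{n+1}-s_n+s_{n+1}.
$$

Apply (3.2) at $n$ with $\tau=1$ and at $n+1$ with $\tau=\beta$. Lemmas 3.4(III) and 3.6, used with $\mu'$, give

$$
\|w_{n+2}-x^*\|^2\le\|w_n-x^*\|^2-\delta G_n-2m\langle g_n-g_{n+1},y_n-y_{n+1}\rangle.
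$$

By Lemma 3.4(I) and monotonicity of $A+N_C$,

$$
-\langle g_n-g_{n+1},y_n-y_{n+1}\rangle\le\Bigl(1-\frac{\lambda_n}{\lambda_{n+1}}\Bigr)\langle g_{n+1},y_n-y_{n+1}\rangle.
$$

The right side is $o(1)G_n$, because $\lambda_n/\lambda_{n+1}\to1$ and $\|s_k\|\le2\|g_k\|/(1-\mu')$ for large $k$. Hence, for all large odd $n$,

$$
\|w_{n+2}-x^*\|^2\le\|w_n-x^*\|^2-\tfrac\delta2G_n.
$$

It follows that $g_n\to0$, and then $s_n\to0$ and $a_n\to0$. Lemma 3.5 applies. □

### 3.2. Divergence of Algorithm 3.1

Consider the open disc

$$
D_\mu=\{z\in\mathbb C:|(1-\mu)z-1|<\sigma\}=\{z:2\operatorname{Re}z>(1-\mu)(1+|z|^2)\}.
$$

For $\operatorname{Re}\zeta\ge0$ and $z_0,z_1\in\overline{D_\mu}$, define

$$
d_j=\frac2{1+\zeta+z_j},\qquad R=1-pd_0-\theta d_1(1-qd_0).\tag{3.3}
$$

If $2y_j=\zeta g_j$ and $s_j=z_jg_j$ in the plane, then $g_j=d_jw_j$, and two steps of (3.1) multiply $w_0$ by $R$. The next result turns any expanding pattern of this kind into an actual run of the algorithm.

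**Proposition 3.8.** *Fix $\mu$, $\alpha$ and $\theta$, and suppose that $|R|>1$ for some choice in (3.3). Then, for every $\lambda_1$ and $\{\xi_n\}$, there are a strongly monotone Lipschitz mapping on $\mathbb R^9$, a linear subspace $C$ and initial points for which the even iterates of Algorithm 3.1 grow geometrically in norm. If $\xi_n\equiv0$, a strongly monotone linear mapping on $\mathbb R^8$ suffices.*

*Proof.* After rescaling the mapping, we may assume $\lambda_1+\sum\xi_n=1$. As a function of $\zeta$, $R$ is rational and tends to $1$ at infinity, so it is nonconstant. By a small perturbation we may therefore assume

$$
\operatorname{Re}\zeta>0,\quad z_0,z_1\in D_\mu,\quad qd_0\ne1,\quad |R|>1,\quad R\notin\mathbb R.
$$

*The points.* Write $x\in\mathbb C^4$ as $(x',x'')$ with $x',x''\in\mathbb C^2$, and let $C=\{x:x''=0\}$. Put

$$
w_0=(1,0,\varepsilon,0),\qquad w_1=(1-qd_0,\varepsilon,0,\varepsilon).
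$$

Define $g_0,g_1$ by

$$
w_1=w_0-qg_0,\qquad Rw_0=w_0-pg_0-\theta g_1.\tag{3.4}
$$

For $j=0,1$, set $y_j=(\zeta g_j'/2,0)$ and $u_j=w_j-g_j$, and define $a_j,b_j,s_j$ as before.

For $\varepsilon=0$ we have $g_j=d_jw_j\neq0$ and $s_j=2(w_j-y_j)-g_j=z_jg_j$. We can thus fix $\varepsilon>0$ such that both pairs $(g_j,s_j)$ are strictly $\mu$-admissible. The vectors $w_0',w_1'$ are independent over $\mathbb C$. By (3.4) and $R\ne1$, so are $g_0',g_1'$. Hence $y_0,y_1$ is a basis of $C$, and $y_0,y_1,w_0,w_1$ is a basis of $\mathbb C^4$.

*The linear mapping.* From (3.4),

$$
u_0''=\frac\varepsilon q\,(q-1,\ 1),\qquad u_1''=\frac\varepsilon\theta\Bigl(R-1+\frac pq,\ \theta-\frac pq\Bigr).
$$

Since $R\notin\mathbb R$, there is $\eta\in\mathbb C$ with

$$
\operatorname{Re}\eta=1-q,\qquad \operatorname{Re}\bigl(\eta(R-1+p/q)\bigr)=\theta-p/q.
$$

The matrix $K=\begin{pmatrix}1&-\bar\eta\\ \eta&1\end{pmatrix}$ then satisfies

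$$
\langle Kx'',x''\rangle=\|x''\|^2,\qquad\langle Kw_j'',u_j''\rangle=0\quad(j=0,1).\tag{3.5}
$$

Let $A_0$ be the complex linear mapping with $A_0y_j=g_j$ and $A_0w_j=w_j-y_j$. Put

$$
Ax=A_0x+\Lambda(0,Kx'').
$$

For $x\in C$ we have $(A_0x)'=(2/\zeta)x'$. Therefore, for all $x$,

$$
\langle Ax,x\rangle\ge\operatorname{Re}(2/\zeta)\|x'\|^2-2\|A_0\|\|x'\|\|x''\|+(\Lambda-\|A_0\|)\|x''\|^2.
$$

Fix $\Lambda$ so large that $A$ is strongly monotone.

Now take a step of size $1$ from $w_j$. We have $w_j-Aw_j=y_j+v_j$ with $v_j=-\Lambda(0,Kw_j'')\perp C$, so Step 2 returns $y_j$. Also $w_j-Ay_j=u_j$, and $\langle v_j,u_j-y_j\rangle=0$ by (3.5). So the projection in Step 3 returns $u_j$. Finally $e_j=b_j-v_j$, whence

$$
2\langle e_j,b_j\rangle=2\|b_j\|^2<\mu(\|a_j\|^2+\|b_j\|^2).\tag{3.6}
$$

These relations are preserved when all vectors are multiplied by $R^k$. Start from $x_0=w_0$ and $x_1=w_0-\theta g_0$. By (3.1) and (3.4), Steps 1–3 with stepsize $1$ produce

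$$
w_{2k+j}=R^kw_j,\qquad y_{2k+j}=R^ky_j.\tag{3.7}
$$

If $\xi_n\equiv0$, then (3.6) shows that Step 4 keeps $\lambda_n=1$. This proves the last assertion.

*General increments.* Put $\lambda_n=\lambda_1+\sum_{k<n}\xi_k$, so that $\lambda_n\uparrow1$. Perform Steps 1–3 with these stepsizes on the unconstrained real line, for the mapping $h\mapsto th$ and with both initial points equal to $1$. The resulting numbers $\hat w_n$ and $\hat y_n$ are polynomials in $t$ of degrees $2n-2$ and $2n-1$. So we can fix $t\in(0,\sqrt{\mu/2})$ at which they are all distinct. Let $\delta>0$ be a modulus of strong monotonicity of $(x,h)\mapsto(Ax,th)$ on $\mathbb C^4\times\mathbb R$.

For $M>0$ and the points (3.7) with $n\ge1$, define

$$
E(w_n,M\hat w_n)=\bigl((\lambda_n^{-1}-1)Aw_n,0\bigr),\qquad E(y_n,M\hat y_n)=\bigl((\lambda_n^{-1}-1)Ay_n,0\bigr).
$$

Since $y_0,y_1,w_0,w_1$ is a basis and $|R|>1$, there is $c>0$ such that any two different points $z,\tilde z$ in (3.7) satisfy $\|z-\tilde z\|\ge c\max\{\|z\|,\|\tilde z\|\}$. The value of $E$ attached to $z$ is $o(\|z\|)$ and does not depend on $M$. Hence $E$ satisfies the Lipschitz inequality with constant $\delta/2$ outside a finite set of pairs that does not depend on $M$. For large $M$, the last coordinate makes the inequality hold for these pairs too.

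Extend $E$ by Lemma 2.4 and put $\tilde A(x,h)=(Ax,th)+E(x,h)$. This mapping is strongly monotone and Lipschitz. On the feasible set $C\times\mathbb R$, from the initial points $(x_0,M)$ and $(x_1,M)$, Steps 1–3 with stepsizes $\lambda_n$ generate exactly $(w_n,M\hat w_n)$ and $(y_n,M\hat y_n)$.

It remains to check that Step 4 returns $\lambda_n+\xi_n$. This holds if the run in $\mathbb C^4\times\mathbb R$ satisfies

$$
2\frac{\lambda_{n+1}}{\lambda_n}\langle e_n,b_n\rangle\le\mu(\|a_n\|^2+\|b_n\|^2).
$$

Both sides are sums of contributions from $\mathbb C^4$ and from $\mathbb R$. The former satisfy the inequality for all large $n$, by (3.6). The latter are proportional to $M^2$ and satisfy it strictly for every $n$, since in that coordinate $e_n=b_n=\lambda_nta_n$ and $a_n\ne0$. Thus the inequality holds for all $n$ once $M$ is large. □

**Theorem 3.9.** *Let $\theta=1$, $\mu\in(0,1)$ and $\alpha>\alpha_*(\mu)$. For every $\lambda_1$ and $\{\xi_n\}$, there are a strongly monotone Lipschitz problem on a subspace of $\mathbb R^9$ and initial points for which the even iterates of Algorithm 3.1 grow geometrically. If $\xi_n\equiv0$, the problem can be taken linear, in $\mathbb R^8$.*

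*Proof.* Here $R=(1-\beta d_0)(1-d_1)$. By Lemma 2.5 and continuity, there is $F>1$ with $\Phi_\alpha(F)<0$. Put $\kappa=1/(1-\mu)$ and define $r>0$ by

$$
r\kappa=\frac{F^2-1}{F(F-\sigma)}.
$$

The inequality $r\le2/(1+\kappa)$ is equivalent to $(\sqrt\mu F-\sqrt{2-\mu})^2\ge0$. So there is a real $t$ with $4/r=2(1+\kappa)+t^2$.

Take $\zeta=\mathrm it$ and $c=1+\kappa+\mathrm it$. The disc $D_\mu$ has centre $\kappa$ and radius $\sigma\kappa$, and $|c|^2-\sigma^2\kappa^2=4/r$. As $z$ runs over $\overline{D_\mu}$, the number $d=2/(1+\zeta+z)$ therefore fills the closed disc with centre $r\bar c/2$ and radius $r\sigma\kappa/2$. For $\tau>0$, the maximum $\rho_\tau$ of $|1-\tau d|$ on this disc is the larger root of

$$
\begin{aligned}
f_\tau(X)&=(X-\tau r\sigma\kappa/2)^2-|1-\tau r\bar c/2|^2\\
&=X^2-1-\tau r\kappa\bigl(\sigma X-1+(1-\mu)(\tau-1)\bigr).
\end{aligned}
$$

The choice of $r$ gives $f_1(1/F)=0$ and $f_\beta(F)=r\kappa\Phi_\alpha(F)<0$. Hence $\rho_1\ge1/F$ and $\rho_\beta>F$. Suitable $z_0,z_1$ thus give $|R|=\rho_\beta\rho_1>1$, and Proposition 3.8 applies. □

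### 3.3. The threshold of Algorithm 3.2

Theorem 3.7 uses the fact that consecutive stepsizes are nearly equal. A line search can make every second stepsize very small, and then $\alpha\ge1$ is impossible for any $\mu$.

**Theorem 3.10.** *Fix $l,\mu\in(0,1)$ and $\gamma>0$.*

(I) *Assume (C1) and (C2). The iterates of Algorithm 3.2 converge weakly to a solution if $\alpha<1-\mu$. When $C=\mathcal H$, they do so if $\alpha<\frac{1-\mu^2}{1+\mu^2}$.*

(II) *If $\alpha>\frac{1-\mu^2}{1+\mu^2}$, there are a strongly monotone Lipschitz mapping on $C=\mathbb R^3$ and initial points for which the iterates do not converge.*

*Proof.* (I) We have $\lambda_n\ge\min\{\gamma,l\mu/L\}$. Dropping the index, we also have $\langle e,a\rangle\ge0$, $\|e\|\le\mu\|a\|$ and, by Lemma 3.4(I), $\|b-e/2\|\le\|e\|/2$. For $t=(1-\mu)/(2-\mu)$, it follows that

$$
\|b-ta\|\le\frac{\|e\|}2+\Bigl\|\frac e2-ta\Bigr\|\le\Bigl(\frac\mu2+\sqrt{\frac{\mu^2}4+t^2}\Bigr)\|a\|=\frac{\|a\|}{2-\mu}.
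$$

Squaring gives $\langle g,s\rangle=\|a\|^2-\|b\|^2\ge(1-\mu)\|g\|^2$. If $C=\mathcal H$, then $b=e$, so

$$
\|g\|^2\le(1+\mu^2)\|a\|^2,\qquad\langle g,s\rangle\ge(1-\mu^2)\|a\|^2.\tag{3.8}
$$

In either case, (3.2) shows that $\|w_n-x^*\|$ is nonincreasing and that $g_n\to0$. Since $\|g_n\|\ge(1-\mu)\|a_n\|$, Lemma 3.5 applies.

(II) Rescale so that $\gamma=1$. On the half-disc $\{\operatorname{Re}S>0,\ |S|<\mu\}$ consider

$$
\psi(S)=\operatorname{Re}\frac1{S(1-S)}.
$$

It tends to $1/(1+\mu^2)<\beta/2$ as $S\to\mathrm i\mu$, and to $+\infty$ as $S\downarrow0$. So the level set $\{\psi=\beta/2\}$ separates the half-disc and is infinite. It meets the circle $|1-S|=1$, where $\psi=3/2-\operatorname{Re}S$, in finitely many points. The same holds for the rays $\operatorname{Re}(S^2)=0$, on which $\psi$ is a nonconstant rational function of $|S|$. Choose $S_0$ in the level set and off these curves. Then $R=1-\beta S_0(1-S_0)$ satisfies $|R|=1$ and $R\neq1$.

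Let $\varepsilon=l^N$. By Hurwitz's theorem, for large $N$ the equation

$$
(1-\beta S+\beta S^2)(1-\varepsilon S+\varepsilon^2S^2)=R
$$

has a solution $S$ in the half-disc, with $S\to S_0$ as $N\to\infty$. Put $W=1-\beta S+\beta S^2$ and $Y=(1-\varepsilon S)W$. Then

$$
|W|=1+\varepsilon\operatorname{Re}S_0+o(\varepsilon),\qquad |Y|=1-\varepsilon^2\operatorname{Re}(S_0^2)+o(\varepsilon^2).
$$

Fix $N$ so large that neither number equals $1$ or $|1-S|$. Choose a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that equals $1$ at $|W|$ and $|Y|$, and $0$ at $1$ and $|1-S|$. On $\mathbb C\times\mathbb R$ define

$$
A(x,h)=\Bigl(Sx,\ \frac h\varepsilon+\Lambda\max\{h-\varepsilon\eta,0\}-\eta\chi(|x|)\Bigr).
$$

Fix $\eta>0$ so small that $A$ is strongly monotone for every $\Lambda\ge0$ and $\varepsilon|S^2W|+\eta\le\mu|SW|$.

From $x_{2k}=(R^k,0)$, the stepsize $1$ is accepted because $|S|<\mu$. This gives $w_{2k+1}=(R^kW,0)$, where $A$ has the value $(R^kSW,-\eta)$. At this point the line search tests whether $\|Aw-Ay\|\le\mu\|Aw\|$.

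For a trial stepsize $\lambda>\varepsilon$, the left side is at least $\Lambda\eta(\lambda-\varepsilon)$. So all such trials fail if $\Lambda$ is large. For $\lambda=\varepsilon$ the trial point is $(R^kY,\varepsilon\eta)$, where $A$ has the value $(R^kSY,0)$, and the test succeeds by the choice of $\eta$. Hence $x_{2k+2}=(R^{k+1},0)$. The initial points $x_0=(1,0)$ and $x_1=(1-S+S^2,0)$ start this nonconvergent orbit. □

## 4. The sharp bound for the method with relaxed terms

Relaxation was introduced in [17] to obtain a range of $\alpha$ that does not depend on $\mu$. We now find the largest such range.

**Theorem 4.1.** *Let $\theta\in(0,1)$ and $\alpha\ge0$. The iterates of Algorithm 3.1 converge weakly to a solution for every $\mu\in(0,1)$, every problem satisfying (C1) and (C2), and all initial points if and only if*

$$
\theta^2\alpha(\alpha+2)\le1-\theta+\theta\alpha.\tag{4.1}
$$

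*If (4.1) fails, the conclusion of Proposition 3.8 holds for all $\mu$ close to $1$. Condition (4.1) holds for every $\alpha\in[0,1]$ exactly when $\theta\le1/\sqrt3$.*

*Proof.* Any vectors with $w_1=w_0-qg_0$ and $w_2=w_0-pg_0-\theta g_1$ satisfy

$$
\begin{aligned}
\|w_2\|^2={}&\|w_0\|^2-B(g_0,g_1)\\
&-p\bigl(2\langle g_0,w_0\rangle-\|g_0\|^2\bigr)-\theta\bigl(2\langle g_1,w_1\rangle-\|g_1\|^2\bigr),
\end{aligned}\tag{4.2}
$$

where

$$
B(g_0,g_1)=p(1-p)\|g_0\|^2+2\theta(q-p)\langle g_0,g_1\rangle+\theta(1-\theta)\|g_1\|^2.
$$

The coefficient matrix of $B$ has a positive last diagonal entry and determinant

$$
\theta^2(1-\theta)\bigl(1-\theta+\theta\alpha-\theta^2\alpha(\alpha+2)\bigr).
$$

Thus $B$ is positive semidefinite exactly when (4.1) holds.

Assume (4.1), and fix $\mu'\in(\mu,1)$ and $x^*\in VI(C,A)$. Apply (4.2) to (3.1) with the origin at $x^*$. By Lemma 3.4 and (2.1), for large even $n$,

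$$
\|w_{n+2}-x^*\|^2\le\|w_n-x^*\|^2-\frac{1-\mu'}2\bigl(p\|g_n\|^2+\theta\|g_{n+1}\|^2\bigr).
$$

So $g_n\to0$, admissibility gives $a_n\to0$, and Lemma 3.5 yields weak convergence.

If (4.1) fails, then $B$ is negative at some pair of real numbers. After a small perturbation, $B(g_0,g_1)<0$ for some $g_0,g_1\in\mathbb C$ that are independent over $\mathbb R$. For $\varepsilon>0$ we can then choose $w_0\in\mathbb C$ so that

$$
2\langle g_j,w_j\rangle=(1+2\varepsilon)|g_j|^2\qquad(j=0,1).
$$

By (4.2), $|w_2|>|w_0|>0$ for small $\varepsilon$. Put $\zeta=\varepsilon$ and $z_j=2w_j/g_j-1-\varepsilon$. Then $\operatorname{Re}z_j=\varepsilon>0$, so $z_j\in D_\mu$ for all $\mu$ close to $1$. In (3.3) we obtain $d_j=g_j/w_j$ and $R=w_2/w_0$, and Proposition 3.8 applies.

Finally, the right side of (4.1) minus the left side is concave in $\alpha$. It equals $1-\theta$ at $\alpha=0$ and $1-3\theta^2$ at $\alpha=1$. □

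## 5. Further remarks

For a constant stepsize $\lambda<1/L$, the range given in [17, Section 5] is $\alpha<(1-\lambda L)/2$. For unconstrained monotone problems the exact range is as follows.

**Proposition 5.1.** *Perform Steps 1–3 with $\theta=1$, $C=\mathcal H$ and $\lambda_n\equiv\lambda$, where $\mu:=\lambda L\in(0,1)$. The iterates converge weakly to a solution for every problem satisfying (C1) and (C2) and all initial points if and only if*

$$
\alpha<\frac1{1+\mu^2}\left(\sqrt{\frac{2-\mu^2}{1-\mu^2+\mu^4}}-\mu^2\right).
$$

*Proof.* The condition says that $\Gamma<\Gamma_0$, where

$$
\Gamma=\beta\bigl(\beta(1+\mu^2)-2\bigr),\qquad\Gamma_0=\frac{1-\mu^2}{1-\mu^2+\mu^4}.
$$

For odd $n$, (3.2) and (3.8) give

$$
\|w_{n+2}-x^*\|^2\le\|w_n-x^*\|^2-\langle g_n,s_n\rangle+\Gamma\|a_{n+1}\|^2.
$$

We bound the last term as in the last-iterate analyses [2, 4]. Since $a_n=\lambda Aw_n$, $g_n=\lambda Ay_n$ and $a_{n+1}=\lambda Au_n$, we have $\langle a_n-a_{n+1},g_n\rangle\ge0$ and $\|a_{n+1}-g_n\|\le\mu\|b_n\|$. Using also $\|b_n\|\le\mu\|a_n\|$, we get

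$$
\begin{aligned}
\|a_{n+1}\|^2&=\|a_{n+1}-g_n\|^2+2\langle a_{n+1},g_n\rangle-\|g_n\|^2\\
&\le\mu^2\|b_n\|^2+\langle g_n,s_n\rangle\le\Gamma_0^{-1}\langle g_n,s_n\rangle.
\end{aligned}
$$

If $\Gamma<\Gamma_0$, then along odd $n$ the distances $\|w_n-x^*\|$ are nonincreasing and $\langle g_n,s_n\rangle\to0$. By the last display and (3.8), $a_n\to0$ and $g_n\to0$ along all $n$. Lemma 3.5 applies.

Conversely, let $Ax=\mathrm iLx$ on $\mathbb C$. Two steps multiply $w_n$ by $R=(1-d)(1-\beta d)$ with $d=\mu^2+\mathrm i\mu$. Here $R\ne1$, and $|R|^2=(1-\mu^2+\mu^4)(1+\mu^2\Gamma)$ is at least $1$ when $\Gamma\ge\Gamma_0$. □

**Remark 5.2.** The ratio of $\alpha_*(\mu)$ to the bound $(1-\mu)/2$ of [17] tends to $2\sqrt2$ as $\mu\to0$ and to $4(\sqrt2-1)$ as $\mu\to1$. Without relaxation, the admissible inertia must therefore vanish linearly as $\mu\to1$, even for strongly monotone problems.

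**Remark 5.3.** We have not decided the boundary values $\alpha=\alpha_*(\mu)$ for Algorithm 3.1 and $\alpha=\frac{1-\mu^2}{1+\mu^2}$ for Algorithm 3.2. For Algorithm 3.2 with constraints, Theorem 3.10 locates the threshold only between $1-\mu$ and $\frac{1-\mu^2}{1+\mu^2}$. These bounds differ by a factor of at most $(1+\sqrt2)/2$.
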